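# No-Φ-Regret Learning from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon, Greenwald, and Marks showed that an agent can achieve no Φ-regret by running a no-external-regret algorithm on Φ and playing approximate fixed points of its outputs. Their proof is short, but it rests on three separately justified facts, one of which is deferred to a technical report. We give a complete proof in which all three are instances of one subgradient inequality. The proof covers the same algorithm, with convex losses, nonlinear transformations, and inexact fixed points, and it uses no Hilbert-space structure. Instead we measure transformations in the supremum norm. We show that this choice asks the least of the external-regret algorithm, among all norms for which the deferred fact holds. We also show by example that the theorem needs some condition on the norm.

## 1. Introduction

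An agent that plays a game repeatedly can ask whether it would have done better by passing each of its actions through a fixed transformation. The largest such gain over a set Φ of transformations is its *Φ-regret* (Greenwald & Jafari, 2003; Stoltz & Lugosi, 2007). When every agent keeps this quantity sublinear, the empirical distribution of play approaches a corresponding set of equilibria.

The standard way to do so is Theorem 1 of Gordon, Greenwald, and Marks (2008a), henceforth GGM. It builds on Blum and Mansour (2005), Gordon et al. (2007), and Hazan and Kale (2007). A subroutine chooses transformations, and the agent plays their approximate fixed points. Each loss on actions is converted into a *derived loss* on transformations. Before summing over rounds, GGM establish three facts:

1. The derived losses are convex, by a composition argument.
2. Their subgradients are bounded. Here Φ is embedded in a power of a reproducing-kernel Hilbert space (RKHS), and both the norm and the proof are left to a technical report (Gordon et al., 2008b).
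3. An inexact fixed point costs little, by Hölder's inequality.

The shortest later treatments we know prove narrower statements. With linear losses and exact fixed points, the agent's Φ-regret simply equals the subroutine's external regret (Farina et al., 2022; Farina, 2024). Zhang et al. (2024) allow approximate and expected fixed points, again for linear losses. These statements take the subroutine's regret on the derived losses as given, so fact 2 does not arise. Other recent work changes the algorithm and lets the agent play distributions. Anagnostides et al. (2026) handle concave utilities in this way, and Farina and Perdomo (2026) reach RKHS transformations through multicalibration.

In this paper we prove the full theorem for the original algorithm. We view Φ inside the space of all bounded functions on the action set, with the supremum norm. In this space, evaluation at an action has norm 1, so no kernel estimate is needed. The space also contains the identity map, whose derived loss is the agent's actual loss. Facts 1–3 then become a single inequality, which is just the definition of a subgradient.

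The gain is modest, since the known argument was already short. The closing summation is GGM's, and we do not shorten the one-line identity for exact fixed points. What we simplify is everything else that the full theorem requires.

## 2. The General Reduction

Let $A\subset\mathbb R^d$ be a convex and compact **feasible region**. Fix a norm $\|\cdot\|_A$ on $\mathbb R^d$ with dual $\|\cdot\|_{A^*}$, and let $L$ be a set of convex **loss functions** on $A$. We use GGM's norm bounds. First, $\|a\|_A\le C_1$ on $A$. Second, each $l\in L$ has at each $x\in A$ a subgradient $\partial l(x)$ with

$$l(x)-l(y)\le \partial l(x)\cdot(x-y)\quad\forall y\in A,\qquad \|\partial l(x)\|_{A^*}\le C_2. \tag{1}$$

In round $t$ the agent plays $a_t\in A$, then sees $l_t\in L$ and pays $l_t(a_t)$. Let Φ be a convex set of maps from $A$ to $A$. The agent has **no Φ-regret** if

$$\sum_{t=1}^T l_t(a_t)\le\sum_{t=1}^T l_t(\phi(a_t))+o(T)$$

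uniformly over $\phi\in\Phi$ and over loss sequences. GGM further assume that Φ is a compact subset of $\mathcal H^d$ for some RKHS $\mathcal H$. We allow this case but do not need the assumption.

### 2.1. General Φ

For a bounded function $h:A\to\mathbb R^d$, write $\|h\|_\infty=\sup_{a\in A}\|h(a)\|_A$. A **subgradient** of $m:\Phi\to\mathbb R$ at $\phi$ is a linear functional $G$ such that

$$m(\phi)-m(\psi)\le G(\phi-\psi)\quad\forall\psi\in\Phi.$$

A function with a subgradient at every point is a maximum of affine functions, and so is convex. A set $M$ of such functions has **bounded subgradients** if they can all be chosen to satisfy $|G(h)|\le b\|h\|_\infty$ for one constant $b$. GGM's paper leaves the norm unspecified here, and Sec. 3 shows that our choice loses no generality.

The algorithm, shown in Fig. 1, calls two subroutines.

- Given $\phi\in\Phi$ and $\epsilon>0$, the **fixed-point algorithm** $\mathcal A'$ returns $a\in A$ with $\|a-\phi(a)\|_A\le\epsilon$.
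- The **no-external-regret algorithm** $\mathcal A''$ chooses $\phi_t\in\Phi$ after seeing $m_1,\dots,m_{t-1}$. For each set $M$ with bounded subgradients, there is a bound $f(T,\Phi,M)=o(T)$ such that every sequence $m_t\in M$ satisfies

$$\sum_{t=1}^T m_t(\phi_t)\le\sum_{t=1}^T m_t(\phi)+f(T,\Phi,M)\quad\forall\phi\in\Phi. \tag{2}$$

> In round $t=1,2,\dots$:
>
> 1. Obtain $\phi_t$ from $\mathcal A''$.
> 2. Use $\mathcal A'$ to find $a_t$ with $\|a_t-\phi_t(a_t)\|_A\le1/\sqrt t$, and play it.
> 3. On seeing $l_t$, give $\mathcal A''$ the derived loss $m_t(\phi)=l_t(\phi(a_t))$.

*Figure 1.* GGM's algorithm $\mathcal A$.

**Theorem 1 (GGM)** *Given $A$, $L$, Φ, $\mathcal A'$, and $\mathcal A''$ as above, algorithm $\mathcal A$ has no Φ-regret. Specifically, the set $M=\{\phi\mapsto l(\phi(a))\mid l\in L,\ a\in A\}$ has subgradients bounded by $C_2$, and the Φ-regret after $T$ rounds is at most $f(T,\Phi,M)+2C_2\sqrt T$.*

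PROOF: The formula $m(u)=l(u(a))$ makes sense for every map $u:A\to A$, in Φ or not. For any two such maps, Eq. 1 with $x=u(a)$ and $y=v(a)$ gives

$$m(u)-m(v)\le G_u(u-v),\qquad\text{where}\quad G_u(h):=\partial l(u(a))\cdot h(a)\le C_2\|h(a)\|_A. \tag{3}$$

For $u,v\in\Phi$, this says that $G_u$ is a subgradient of norm at most $C_2$, so Eq. 2 applies to $M$. For $u=\mathrm{id}$ and $v=\phi_t$, it says that $l_t(a_t)-m_t(\phi_t)\le C_2/\sqrt t$. Therefore, for every $\phi\in\Phi$,

$$\sum_{t=1}^T l_t(a_t)\le\sum_{t=1}^T m_t(\phi_t)+2C_2\sqrt T\le\sum_{t=1}^T l_t(\phi(a_t))+f(T,\Phi,M)+2C_2\sqrt T.\qquad\square$$

The proof uses nothing from the rest of the paper, which serves only to compare our formulation with GGM's.

### 2.2. Conventions

**The constant.** GGM bound the subgradients by $C_1C_2$. We obtain that constant by using the rescaled norm $\|\cdot\|_\infty/C_1$, in which Φ lies in the unit ball.

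**The choice of subgradient.** We bounded one subgradient at each point, as is natural for functions defined only on a feasible region. Suppose instead that each $l$ is finite and convex on $\mathbb R^d$, and that $C_2$ bounds *all* its subgradients at points of $A$. Then $m$ extends to any vector space of functions containing Φ, and every subgradient $G$ of the extension at $\phi\in\Phi$ obeys the bound in Eq. 3:

$$G(h)\le\lim_{s\downarrow0}\frac{l(\phi(a)+sh(a))-l(\phi(a))}{s}\le C_2\|h(a)\|_A.$$

The last step holds because the limit equals the maximum of $g\cdot h(a)$ over subgradients $g$ of $l$ at $\phi(a)$ (Rockafellar, 1970, Thm. 23.4). So the theorem holds under either convention.

## 3. Specific Norms

A particular subroutine $\mathcal A''$ may come with a guarantee stated in some other norm $\|\cdot\|$. Subgradients on Φ act only on differences of transformations. So we may restrict the norm to

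$$V=\{\lambda(\phi-\psi)\mid\lambda\ge0,\ \phi,\psi\in\Phi\},$$

which is a vector space because Φ is convex. (If the norm is given on a larger space, functionals on $V$ extend to that space with the same norm, by the Hahn–Banach theorem.)

Call the norm **appropriate** if the derived losses $\phi\mapsto g\cdot\phi(a)$, for $\|g\|_{A^*}\le C_2$ and $a\in A$, have bounded subgradients in it. This is the special case of GGM's deferred fact in which the losses are linear. We did not have access to their report, so we treat all appropriate norms at once.

**Proposition 2** *A norm is appropriate if and only if $\|h\|_\infty\le\kappa\|h\|$ on $V$ for some constant $\kappa$. If $\mathcal A''$ has no external regret whenever subgradients are bounded in some fixed appropriate norm, then it satisfies the hypothesis of Theorem 1.*

PROOF: If the norm is appropriate with bound $b$, then $g\cdot(\phi(a)-\psi(a))\le b\|\phi-\psi\|$. Maximizing over $g$ and $a$ gives the inequality with $\kappa=b/C_2$.

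Conversely, suppose the inequality holds. Then $|G(h)|\le b\|h\|_\infty$ implies $|G(h)|\le b\kappa\|h\|$. So any set with bounded subgradients in $\|\cdot\|_\infty$ also has them in $\|\cdot\|$. This proves the claim about $\mathcal A''$, and together with Eq. 3 it shows that the norm is appropriate. □

So Theorem 1 implies the corresponding statement for every appropriate norm, with the same bound $f(T,\Phi,M)+2C_2\sqrt T$. Three cases are worth recording.

**Finite-Dimensional Φ.** If $V$ has finite dimension, all norms on it are equivalent, and so all are appropriate. This covers GGM's linear, finite-element, and extensive-form transformations.

**Bounded Kernels.** Suppose $\Phi\subset\mathcal H^d$, and that evaluation at $a$ is represented by $K(a)\in\mathcal H$ with $\|K(a)\|_{\mathcal H}\le R$. Cauchy–Schwarz in each coordinate gives $\|h(a)\|_2\le R\|h\|_{\mathcal H^d}$. Since $\|\cdot\|_A$ is equivalent to $\|\cdot\|_2$, the Hilbert norm is appropriate.

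**Unbounded Kernels.** Theorem 1 still applies, but the Hilbert norm can no longer be substituted for the supremum norm. Thus GGM's requirement that the norm be suitably chosen cannot be dropped.

**Proposition 3** *There are a RKHS $\mathcal H$, a convex and compact $\Phi\subset\mathcal H$, and subroutines $\mathcal A'$ and $\mathcal A''$ with the following properties. The subroutine $\mathcal A''$ has no external regret whenever subgradients are bounded in the Hilbert norm, but $\mathcal A$ has Φ-regret at least $T/2$ against a fixed linear loss.*

PROOF: Let $A=[0,1]$, $l_t(a)=-a$, and $x_n=1/(2n)$ for $n\ge1$. Let $\mathcal H$ consist of the functions that vanish off $\{x_n\}$ and have

$$\|h\|^2=\sum_{n\ge1}2^{-n}h(x_n)^2<\infty.$$

Every evaluation is continuous, so $\mathcal H$ is a RKHS. Let Φ consist of its members with values in $[0,1]$. This set is convex, and it is compact as a continuous image of $[0,1]^{\mathbb N}$.

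On input $(\phi,\epsilon)$, let $\mathcal A'$ set $n=\lceil\epsilon^{-2}\rceil$. It returns $x_n$ if $\phi(x_n)=0$, and returns $0$ otherwise. Either answer is valid, since $x_n\le\epsilon$ and $\phi(0)=0$.

Let $\mathcal A''$ be projected gradient descent (Zinkevich, 2003), with $\phi_1=0$ and step size $1/\sqrt t$. Fix $\phi\in\Phi$ and write $r_t=\|\phi_t-\phi\|^2\le1$. Projection is nonexpansive, so subgradients of norm at most $b$ give

$$m_t(\phi_t)-m_t(\phi)\le\frac{\sqrt t}{2}(r_t-r_{t+1})+\frac{b^2}{2\sqrt t}.$$

Summing by parts bounds the external regret by $(\tfrac12+b^2)\sqrt T$.

Now run $\mathcal A$. We claim that $\phi_t(x_n)=0$ for all $n\ge t$, which holds for $t=1$. If it holds for $t$, then $a_t=x_t$, and the gradient of $m_t$ is supported on $x_t$. Projection onto Φ clips each value separately, so the update changes only the value at $x_t$. The claim follows by induction, and so $a_t=x_t$ for all $t$. Against the transformation that sends every $x_n$ to 1, the regret is $\sum_{t=1}^T(1-x_t)\ge T/2$. □

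## 4. Discussion

We have proved GGM's theorem by using one inequality twice. Applied to two members of Φ, it shows that the subroutine's guarantee is in force. Applied to the identity and the current transformation, it transfers that guarantee to the agent. The proof needs no deferred lemma, no RKHS, no compactness of Φ, and no value for $C_1$.

The ingredients are not new. The algorithm and the comparison of the two regrets are due to GGM and the predecessors named in Sec. 1. Eq. 3 is the elementary half of the subdifferential chain rule (Rockafellar, 1970, Thm. 23.9). For linear losses and finite-dimensional $\mathcal H$, the functional $G_u$ is the matrix $\partial l\,K(a)^{\mathrm T}$ of GGM's Sec. 2.2. Zhang et al. (2024) likewise choose a norm, in their case on actions, that makes a needed bound automatic. Our contribution is to merge the three supporting arguments into one, and to show that the supremum norm which permits this gives up none of the theorem's strength.
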